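\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,float,enumitem}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{defn}[lem]{Definition}
\newtheorem{fact}[lem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[lem]{Remark}
\renewcommand{\paragraph}[1]{\vspace{3pt}\noindent\textbf{#1}}

\newcommand{\eps}{\epsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\dis}{\mathsf{dis}}
\newcommand{\Bin}{\mathsf{Bin}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\hy}{\hat{y}}
\newcommand{\hh}{\hat{h}}
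\newcommand{\Asplit}{\mathcal{A}_{\mathsf{Split}}}
\newcommand{\Avote}{\mathcal{A}_{\mathsf{Vote}}}
\newcommand{\Aany}{\mathcal{A}_{\mathsf{Any}}}
\newcommand{\nNB}{n_{\mathsf{NB}}}

\title{Private Agnostic Classification without Relabeling\\ or the Sparse-Vector Technique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nandi and Bassily showed that, for a class of VC-dimension $d$, a sample of size $\tilde O\big(\frac{d}{\eps\alpha^2}\max(1,\sqrt m\,\alpha^{3/2})\big)$ suffices to answer $m$ online classification queries with $(\eps,\delta)$-differential privacy and excess error $\alpha$. We give a short proof of this bound, logarithmic factors included, that invokes no theorem about differential privacy. Our algorithm subsamples the data until the subsample is realizable and fits one hypothesis to each block of the subsample. It then answers by a randomized vote, from which a hypothesis retires once it has been overruled too often. The analysis needs only Sauer's lemma, uniform convergence and binomial tail bounds, and it gives the sharper bound $\tilde O\big(\frac{d}{\alpha^2}+\frac{d\sqrt{1+\alpha m}}{\eps\alpha}\big)$. We also recover the bound for an unlimited number of queries, and we correct the original side condition on $m$, which admits values that no algorithm can handle.
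\end{abstract}

\section{Introduction}

This paper concerns the private release of classification queries in the agnostic PAC model. An algorithm holds a sensitive sample $S$ of $n$ labeled examples from an unknown distribution $\cD$. Unlabeled points $\tx_1,\dots,\tx_m$ from the same distribution then arrive, and each must be labeled before the next is seen. The whole list of answers has to be $(\eps,\delta)$-differentially private with respect to $S$. The fraction of wrong answers should be at most $\gamma+\alpha$, where $\gamma$ is the best error attainable in a given class $\cH$ of VC-dimension $d$. Publishing a private classifier is not an option in general, since even thresholds on the real line cannot be learned privately \cite{ALMM19}.

Bassily, Thakkar and Thakurta \cite{BTT18} solved the problem for realizable distributions and obtained error $3\gamma+\alpha$ for general ones. Nandi and Bassily \cite{NB20} reached $\gamma+\alpha$ with a smaller sample. Their algorithm subsamples $S$, relabels the subsample, resamples it with replacement, and passes the result to the algorithm of \cite{BTT18}. Each layer brings its own theory: amplification by subsampling, the exponential mechanism with the relabeling lemma of \cite{BNS15}, group privacy, and a distance-to-instability test run inside the sparse-vector technique, which in turn rests on advanced composition. We reach the same sample bound with a two-step algorithm that can be analyzed from the definitions.

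\subsection*{Main results}

\begin{itemize}[leftmargin=*]
\item We prove the sample bound of \cite{NB20} for $m$ queries (Theorem~\ref{thm:main}). Our sample size is
\[
\tilde O\Big(\frac{d}{\alpha^2}+\frac{d\sqrt{1+\alpha m}}{\eps\,\alpha}\Big).
\]
With all logarithms counted, it is at most a constant times theirs throughout their range of parameters.

\item The printed theorem needs one correction. It promises an observed error rate of at most $\gamma+\alpha$ once $m=\Omega(\log(1/\alpha\beta)/\alpha)$, where $\beta$ is the failure probability. Noise in the hidden labels makes this impossible even without privacy (Remark~\ref{rem:range}). We prove the promise for $m\ge 8\ln(4/\beta)/\alpha^2$, which is the right threshold up to a constant for small $\alpha$ and $\beta$. For \emph{every} $m\geq 1$ we prove that, outside an event of probability less than $\beta$, the number of mistakes is dominated by that of a fixed classifier of error $\gamma+\alpha/2$.

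\item Post-processing the first $\tilde O(d/\alpha)$ answers gives an algorithm for any number of queries, with a sample of size $\tilde O\big(d/\alpha^2+d^{3/2}/(\eps\alpha)\big)$ (Theorem~\ref{thm:any}). This recovers the second result of \cite{NB20}.
\end{itemize}

\paragraph{Techniques:} We keep each example with probability about $\eps$, deal the kept examples into $k$ blocks, and \emph{condition on the kept examples being realizable}. No label is changed. A subset of a realizable set is realizable, so the usual calculation for subsampling survives the conditioning. Each block yields a consistent hypothesis, called a teacher. A single union bound shows both that the teachers are nearly optimal and that they nearly agree.

The teachers answer by a randomized vote, and a teacher retires after being overruled $T\approx\alpha m$ times. The likelihood ratio between the transcripts with and without a given teacher is an explicit product. By Bernoulli's inequality, a power of this ratio is at most a fixed multiple of the same ratio with the teacher's weight rescaled. That one inequality replaces both the sparse-vector technique and composition.

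\subsection*{Related work}

The closest work is \cite{NB20}, and we keep its plan of passing to the realizable case and then aggregating teachers. The observation that privacy need only be spent on the roughly $\alpha m$ contested queries is from \cite{BTT18}.

Each half of that plan has since been revisited. For a single query, Dagan and Feldman \cite{DF20} gave a simple proof of the bound $\tilde O(d/\eps\alpha^2)$ through uniform stability. Composing it over $m$ queries costs a full factor $\sqrt m$, so it misses the bound of \cite{NB20} by up to $\alpha^{-3/2}$. Li, Wang and Ye \cite{LWY25} refined the relabeling procedure of Beimel, Nissim and Stemmer \cite{BNS15} with a new score function and obtained $\tilde O(d/\alpha^2+d/\eps\alpha)$ for one query. Thus the additive form of our bound already appears in their work. For many queries in the realizable case, Naor et al.\ \cite{NNSY23} and Yan \cite{Yan26} aggregate with the between-thresholds test of \cite{BSU17} and advanced composition, and Cohen and Lyu \cite{CL23} give a general framework for such accounting. A proof assembled from these later tools would still need a relabeling lemma, amplification, a theorem of sparse-vector type and composition.

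Both of our steps have precedents. Yu, Deng and Liu \cite[Lemma~2.7]{YDL27} pass to a uniformly random realizable subset of a subsample in order to extend privacy from realizable inputs to all inputs. Our Lemma~\ref{lem:splitDP} is a weighted version of that idea, merged with the subsampling calculation of \cite{KLNRS08}. Their lemma analyzes accuracy on realizable samples, whereas we need the agnostic guarantee of Lemma~\ref{lem:splitAcc}. Our vote is the exponential mechanism \cite{MT07} on two labels, which Dwork and Feldman \cite{DF18} used for prediction. Removing a participant after a bounded number of charges goes back to the set-cover algorithm of Gupta et al.\ \cite{GLMRT10}, and was developed in \cite{KMS21,FZ21,CL23,GKKMS24}. In particular, \cite{GLMRT10,GKKMS24} compute the likelihood ratio of a repeated exponential mechanism, and \cite{KMS21,CL23} obtain a square-root dependence on the number of charges. What we add on this side is the short derivation of that square root in Lemma~\ref{lem:voteDP}.

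\paragraph{Other related works:} Voting among models trained on disjoint blocks is an instance of subsample-and-aggregate \cite{NRS07}. Training a student on the released answers, as we do in Section~\ref{sec:any}, is the knowledge transfer of \cite{HCB16,PAEGT17,BTT18}. At the corresponding point, \cite{NB20} use the semi-private learner of \cite{ABM19}.

\section{Preliminaries}

\paragraph{Notation:} Throughout, $\cH\subseteq\{0,1\}^{\cX}$ has VC-dimension $d\ge1$, and $\cD$ is a distribution on $\cX\times\{0,1\}$. We make the customary measurability assumptions. Inside asymptotic notation, $\log z$ means $\max(1,\ln z)$, and $\tilde O$ hides logarithmic factors in all parameters. We write $\Bin(m,p)$ for a binomial variable, reading $p>1$ as $p=1$.

\paragraph{Error and disagreement:} For $(x,y)\sim\cD$, put $\err(h)=\Pr[h(x)\ne y]$ and $\dis(g,h)=\Pr[g(x)\ne h(x)]$. Let $\gamma=\inf_{h\in\cH}\err(h)$.

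\paragraph{Realizability:} A hypothesis is \emph{consistent} with a list of examples if it labels all of them correctly. The list is \emph{realizable} if some $h\in\cH$ is consistent with it. Fix a map $\mathsf{Fit}$ that assigns such an $h$ to each realizable list, including the empty one.

\begin{defn}[Differential privacy \cite{DMNS06,DKMMN06}]
An algorithm $\mathcal A$ is $(\eps,\delta)$-differentially private if
$\Pr[\mathcal A(S)\in\cO]\le e^{\eps}\Pr[\mathcal A(S')\in\cO]+\delta$
for every event $\cO$ and all input tuples $S,S'$ that differ in one entry.
\end{defn}

\begin{defn}[Private classification-query release \cite{NB20}]\label{def:pcqr}
Consider an algorithm that receives a sample $S$ of size $n$ and answers queries $\tx_1,\dots,\tx_m$ online with labels $\hy_1,\dots,\hy_m$. It is an $(\eps,\delta,\alpha,\beta,n,m)$-$\mathsf{PCQR}$ algorithm for $\cH$ if:
\begin{enumerate}
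\item For each fixed query sequence, the list of answers is $(\eps,\delta)$-differentially private in $S$.
\item For each $\cD$, when $S\sim\cD^n$ and $((\tx_t,\ty_t))_{t\le m}\sim\cD^m$ are independent, the number of mistakes $M=|\{t:\hy_t\ne\ty_t\}|$ is at most $(\gamma+\alpha)m$ with probability at least $1-\beta$.
\end{enumerate}
\end{defn}

Our upper bounds rely only on the following textbook results. Part (d) is needed only in Section~\ref{sec:any}.

\begin{fact}\label{fact}
Let $\eta,\beta\in(0,1)$, and let $\cF$ be a family of events of VC-dimension at most $v$ in a probability space.
\begin{enumerate}[label=(\alph*)]
\item \cite{Sau72} The class $\cH$ induces at most $(en/d)^d$ labelings on any $n\ge d$ points.
\item \cite[Theorem~6.8]{SSBD14} An i.i.d.\ sample of size $O((v+\log(1/\beta))/\eta^2)$ suffices to ensure, with probability at least $1-\beta$, that each event in $\cF$ has empirical frequency within $\eta$ of its probability.
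\item (Chernoff) For $t>0$, $\Pr[\Bin(m,p)\ge(p+t)m]\le\exp\big(-\frac{mt^2}{2(p+t)}\big)$.
\item \cite{BEHW89} An i.i.d.\ sample of size $O((v\log(1/\eta)+\log(1/\beta))/\eta)$ suffices to ensure, with probability at least $1-\beta$, that each event in $\cF$ of empirical frequency at most $\eta$ has probability at most $2\eta$.
\end{enumerate}
\end{fact}

We apply (b) to the events
\[
W(g,h)=\{(x,y): g(x)\ne y\ \text{ or }\ h(x)\ne y\},\qquad g,h\in\cH,
\]
and (d) to the events $\{x:g(x)\ne h(x)\}$. By (a), either family has at most $(10e)^{2d}<2^{10d}$ traces on $10d$ points, so we may take $v=10d$.

\subsection{The previous bound for classification-query release \cite{NB20}}

The main theorem of \cite{NB20} (Theorem~3.3 in the arXiv version) asserts that for $\eps,\delta,\alpha,\beta\in(0,1)$ and $m=\Omega(\log(1/\alpha\beta)/\alpha)$ there is an $(\eps,\delta,\alpha,\beta,n,m)$-$\mathsf{PCQR}$ algorithm with $n=O(\nNB(m))$, where
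\begin{equation}\label{eq:NB}
\nNB(m)=\frac{\big(d\log\frac1\alpha+\log\frac m\beta\big)\,\log^{3/2}\frac2\delta\;\log\frac{m\alpha}{\min(\delta,\beta/2)}}{\eps\,\alpha^2}\cdot\max\big(1,\sqrt m\,\alpha^{3/2}\big).
\end{equation}

\begin{remark}[The range of $m$]\label{rem:range}
Let the labels be fair coins independent of the points. Then $\gamma=1/2$, and $M$ has the law of $\Bin(m,1/2)$ whatever the algorithm does. Take $\beta=1/4$ and $m=\Theta(\log(1/\alpha)/\alpha)$, and let $\alpha\to0$. Since $\alpha m=o(\sqrt m)$, the central limit theorem gives $\Pr[M>(\gamma+\alpha)m]\to1/2>\beta$. So the assertion fails at the low end of its range. (The gap is in the two uses of Chernoff's bound on the hidden labels in \cite[Lemma~3.5]{NB20}.) More generally, this binomial tail is at least $e^{-O(1+\alpha^2m)}$ for $\alpha\le1/4$. Hence Definition~\ref{def:pcqr} forces $m=\Omega(\log(1/\beta)/\alpha^2)$ once $\alpha$ and $\beta$ are below an absolute constant. The sample bound \eqref{eq:NB} is not affected.
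\end{remark}

\section{Releasing Classification Queries Privately in the Agnostic Setting}

\subsection*{Overview}

The construction has two phases. The first turns the sample into $k$ teachers that are all close to one nearly optimal hypothesis (Section~\ref{sec:split}). The second answers the queries by a vote (Section~\ref{sec:vote}). The vote has to hide the replacement of one teacher only with a constant privacy parameter, because the first phase reduces that constant to $\eps$.

\subsection{From agnostic data to realizable blocks: Conditioned subsampling}\label{sec:split}

\begin{algorithm}[H]
\caption{$\Asplit$: Subsample until realizable}
\begin{algorithmic}[1]
\REQUIRE Sample $S=((x_i,y_i))_{i\le n}$, number of teachers $k$, rate $q\in(0,1/10]$.
\STATE Draw $\sigma_1,\dots,\sigma_n$ independently, with $\Pr[\sigma_i=0]=1-q$ and $\Pr[\sigma_i=j]=q/k$ for $j\in[k]$. Example $i$ is \emph{kept} if $\sigma_i\ne0$.
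\STATE If the list of all kept examples is not realizable, return to Step 1.
\STATE For $j\in[k]$, let $S_j=((x_i,y_i):\sigma_i=j)$ and output the teacher $h_j=\mathsf{Fit}(S_j)$.
\end{algorithmic}
\end{algorithm}

In the next two proofs, $\Pr$ and $\E$ refer to a single draw of $\sigma$ in Step 1, and $R$ is the event that the kept examples are realizable. Since $\Pr[R]\ge(1-q)^n>0$, the algorithm halts almost surely, and its final $\sigma$ has the law of one draw conditioned on $R$.

\begin{lem}[Privacy of $\Asplit$]\label{lem:splitDP}
Let $\cB$ be a $(2,4\delta)$-differentially private algorithm whose input is a $k$-tuple of hypotheses. Then $\cB(\Asplit(S))$ is $(10q,\delta/2)$-differentially private in $S$.
\end{lem}

\begin{proof}
Let $S,S'$ differ in entry $i$, and fix an output event $\cO$. For $\sigma\in R$, let $F(\sigma)$ be the probability of $\cO$ when $\cB$ is run on the resulting teachers. The overall probability of $\cO$ is $p_S=\E[F(\sigma)\ind_R]/\Pr[R]$.

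Let $\sigma^0$ be $\sigma$ with its $i$th entry set to $0$. Let $G$ be the event $\sigma^0\in R$, and put $\mu=\E[F(\sigma^0)\mid G]$. The number $\mu$ does not involve example $i$, so it is the same for $S$ and $S'$. Discarding an example preserves realizability, so
\[
G\cap\{\sigma_i=0\}\subseteq R\subseteq G,\qquad\text{and hence}\qquad(1-q)\Pr[G]\le\Pr[R]\le\Pr[G].
\]
On $R$, the tuples of teachers for $\sigma$ and $\sigma^0$ differ in at most one entry, so $F(\sigma)\le e^2F(\sigma^0)+4\delta$. Split according to whether $\sigma_i=0$, an event independent of $\sigma^0$. This gives
\[
(1-q)\mu\ \le\ p_S\ \le\ \frac{(1-q)\mu+q(e^2\mu+4\delta)}{1-q}\ \le\ (1+8.3q)\mu+\frac\delta2 .
\]
The same bounds hold for $S'$. Thus $p_S\le\frac{1+8.3q}{1-q}\,p_{S'}+\delta/2\le e^{10q}p_{S'}+\delta/2$.
\end{proof}

\begin{lem}[Accuracy of $\Asplit$]\label{lem:splitAcc}
Let $\eta,\beta\in(0,1)$ and $K=k/(q\eta)$. Let $S\sim\cD^n$, where
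\begin{equation}\label{eq:n}
n\ \ge\ C\,\frac{d+\ln(4/\beta)}{\eta^2}+2K\Big(2d\ln(4K)+\ln\frac{4k}\beta\Big)
\end{equation}
and $C$ is a large enough absolute constant. With probability at least $1-\beta/2$, there is a $g\in\cH$ with
\[
\err(g)\le\gamma+3\eta\qquad\text{and}\qquad\dis(g,h_j)\le6\eta\quad\text{for all }j\in[k].
\]
\end{lem}

\begin{proof}
First fix $S$. Let $N(g,h)$ count the examples of $S$ that lie in $W(g,h)$. Then $L(g)=N(g,g)$ counts the errors of $g$. Put $L^*=\min_{g\in\cH}L(g)$. If all errors of a minimizer are discarded then $R$ occurs, so $\Pr[R]\ge(1-q)^{L^*}$.

Fix $g,h\in\cH$ and $j\in[k]$. Consider the event that $g$ is consistent with all kept examples and $h$ is consistent with $S_j$. It says that $L(g)$ specified examples are discarded and that $N(g,h)-L(g)$ others avoid block $j$. As $L(g)\ge L^*$, its probability given $R$ is at most
\begin{equation}\label{eq:key}
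(1-q)^{L(g)-L^*}\Big(1-\frac qk\Big)^{N(g,h)-L(g)}\ \le\ \Big(1-\frac qk\Big)^{N(g,h)-L^*}.
\end{equation}
The event depends on $g$ and $h$ only through their labelings of $x_1,\dots,x_n$. By Fact~\ref{fact}(a), the probability given $R$ that it occurs for some $(g,h,j)$ with $N(g,h)>L^*+\eta n$ is at most $k(en/d)^{2d}e^{-n/K}$. This is at most $\beta/4$, by \eqref{eq:n} and the inequality $\ln(en/d)\le n/(4Kd)+\ln(4K)$.

Now let $g\in\cH$ be consistent with all the examples that $\Asplit$ finally keeps. We have shown that $N(g,h_j)\le L^*+\eta n$ for every $j$, except with probability $\beta/4$. By Fact~\ref{fact}(b), except with probability $\beta/4$ over $S$, every event $W(\cdot,\cdot)$ has empirical frequency within $\eta$ of its probability. When both statements hold,
\[
\err(g)\le\cD\big(W(g,h_j)\big)\le L^*/n+2\eta\le\gamma+3\eta .
\]
Two binary hypotheses disagree exactly when one of them errs and the other does not. Both $g$ and $h_j$ lie in $\cH$ and so have error at least $\gamma$. Therefore
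\[
\dis(g,h_j)=2\,\cD\big(W(g,h_j)\big)-\err(g)-\err(h_j)\le6\eta.\qedhere
\]
\end{proof}

\subsection{A Query-Release Algorithm with Retiring Teachers}\label{sec:vote}

Given $\eps,\delta,\alpha,\beta\in(0,1)$ and $m\ge1$, set
\begin{equation}\label{eq:par}
\begin{gathered}
\eta=\frac\alpha{50},\qquad q=\frac{\max(\eps,\delta/4)}{10},\qquad s=2\ln\frac e\delta,\qquad T=\Big\lceil4\alpha m+2\ln\frac{30}{\eta\beta\delta}\Big\rceil,\\
a=\frac1{2\sqrt{sT}},\qquad k=\Big\lceil\frac3a\ln\frac1\eta\Big\rceil .
\end{gathered}
\end{equation}
Note that $2\le s\le T$, so $sa\le1/2$. We say that an answer $\hy_t$ \emph{overrules} teacher $j$ if $\hy_t\ne h_j(\tx_t)$.

\begin{algorithm}[H]
\caption{$\Avote$: Private agnostic classification-query release}
\begin{algorithmic}[1]
\REQUIRE Sample $S$, online queries $\tx_1,\dots,\tx_m$, parameters as in \eqref{eq:par}.
\STATE $(h_1,\dots,h_k)\leftarrow\Asplit(S,k,q)$.
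\FOR{$t=1,\dots,m$}
\STATE Call a teacher \emph{active} if fewer than $T$ of the earlier answers overruled it.
\STATE For $b\in\{0,1\}$, let $c_b$ be the number of active teachers $j$ with $h_j(\tx_t)\ne b$.
\STATE Output $\hy_t=b$ with probability proportional to $(1-a)^{c_b}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $\cH$ have VC-dimension $d$, let $\eps,\delta,\alpha,\beta\in(0,1)$ and $m\ge1$, and put $\bar\eps=\max(\eps,\delta)$. There is a sample size
\begin{equation}\label{eq:main}
\begin{gathered}
n=O\bigg(\frac{d+\log\frac1\beta}{\alpha^2}+\frac{k}{\bar\eps\,\alpha}\Big(d\log\frac{k}{\bar\eps\,\alpha}+\log\frac1\beta\Big)\bigg),\\
\text{where}\quad k=O\bigg(\log\frac1\alpha\cdot\sqrt{\Big(\alpha m+\log\frac1{\alpha\beta\delta}\Big)\log\frac1\delta}\,\bigg),
\end{gathered}
\end{equation}
for which the following hold.
\begin{enumerate}
\item $\Avote$ is $(\eps,\delta)$-differentially private for every query sequence.
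\item For every $\cD$ and every $w$, $\ \Pr[M>w]\le\Pr[\Bin(m,\gamma+\alpha/2)>w]+3\beta/4$.
\item If $m\ge8(\gamma+\alpha)\ln(4/\beta)/\alpha^2$, then $M\le(\gamma+\alpha)m$ with probability at least $1-\beta$. In particular, $\Avote$ is an $(\eps,\delta,\alpha,\beta,n,m)$-$\mathsf{PCQR}$ algorithm for all $m\ge8\ln(4/\beta)/\alpha^2$.
\end{enumerate}
Moreover, $n=O(\nNB(m))$ whenever $m=\Omega(\log(1/\alpha\beta)/\alpha)$.
\end{thm}

We take the least $n$ that satisfies \eqref{eq:n} with the parameters \eqref{eq:par}, which gives \eqref{eq:main}. The comparison with $\nNB$ is arithmetic and is carried out in Appendix~\ref{app}. Items 1--3 are the content of the next two lemmas.

\begin{lem}[Privacy of $\Avote$]\label{lem:voteDP}
For every query sequence, $\Avote$ is $(\eps,\delta)$-differentially private.
\end{lem}

\begin{proof}
We first show that the voting loop is $(2,4\delta)$-differentially private in $(h_1,\dots,h_k)$. Fix the queries, the teachers and an index $j$. While active, teacher $j$ multiplies the weight of the label it opposes by $1-a$. For any real $u<1$, let $P_u$ be the law of the answers when this one factor is changed to $1-u$. Thus $P_a$ is the true law. The law $P_0$ does not depend on $h_j$, because the activity of any other teacher is determined by that teacher and the earlier answers.

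For $b\in\{0,1\}^m$, let $z_t$ indicate that teacher $j$ is active in round $t$ and is overruled by $b_t$. Let $\pi_t=P_0(z_t=1\mid b_{<t})$ and $Z=\sum_tz_t$. The retirement rule guarantees $Z\le T$. Reweighting and normalizing in round $t$ gives $P_u(b_t\mid b_{<t})=P_0(b_t\mid b_{<t})\,(1-u)^{z_t}/(1-u\pi_t)$, so
\[
\rho_u:=\frac{P_u(b)}{P_0(b)}=\frac{(1-u)^Z}{\prod_t(1-u\pi_t)} .
\]
Let $r=\pm s$, and recall that $|ra|\le1/2$. Bernoulli's inequality, valid for exponents outside $(0,1)$, says that $(1-a\pi_t)^r\ge1-ra\pi_t>0$. Hence
\begin{equation}\label{eq:bern}
\rho_a^{\,r}\ \le\ \Big(\frac{(1-a)^r}{1-ra}\Big)^{Z}\rho_{ra}\ \le\ e^{2s^2a^2T}\rho_{ra}\ =\ e^{s/2}\rho_{ra}.
\end{equation}
The second step uses $|\ln(1-x)+x|\le x^2$ for $|x|\le1/2$, at $x=a$ and $x=ra$.

Every $\rho>0$ satisfies $\rho\le e+e^{1-s}\rho^s$ and $1\le e\rho+e^{-s}\rho^{-s}$: in each case, if the first summand is too small then the second suffices. Take $\rho=\rho_a$, apply \eqref{eq:bern} and $e^{1-s/2}=\delta$, and multiply by $P_0(b)$. We obtain
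\[
P_a(b)\le eP_0(b)+\delta P_{sa}(b),\qquad P_0(b)\le eP_a(b)+\delta P_{-sa}(b).
\]
Now let $P_a'$ be the true law after $h_j$ is replaced by another hypothesis. It has the same $P_0$. Sum over an event $\cO$, using the first inequality for $P_a$ and the second for $P'_a$:
\[
P_a(\cO)\le eP_0(\cO)+\delta\le e^2P_a'(\cO)+(e+1)\delta\le e^2P_a'(\cO)+4\delta .
\]

By Lemma~\ref{lem:splitDP}, $\Avote$ is $(\max(\eps,\delta/4),\delta/2)$-differentially private. If $\eps\ge\delta/4$ we are done. Otherwise, $e^{\delta/4}-1\le\delta/2$ shows that it is even $(0,\delta)$-differentially private.
\end{proof}

\begin{lem}[Accuracy of $\Avote$]\label{lem:voteAcc}
If $n$ satisfies \eqref{eq:n}, then items 2 and 3 of Theorem~\ref{thm:main} hold.
\end{lem}

\begin{proof}
Condition on a sample and teachers for which Lemma~\ref{lem:splitAcc} provides a hypothesis $g$. This excludes probability at most $\beta/2$. Let the \emph{free vote} be the voting loop with all teachers permanently active. Its rounds are i.i.d. Run with the same coins, it gives the same answers as $\Avote$ unless it overrules some teacher $T$ times.

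By Markov's inequality, more than $k/3$ teachers disagree with $g$ on a random query with probability at most $18\eta$. On any other query, the free vote departs from $g$ with probability at most $(1-a)^{k/3}\le\eta$. So each round departs from $g$ with probability at most $19\eta$. It follows that a round is a mistake with probability at most $\gamma+22\eta\le\gamma+\alpha/2$, and that it overrules a given teacher with probability at most $25\eta=\alpha/2$.

Since $T\ge4\alpha m$ and $k\le7T/\eta\le7e^{T/2}/\eta$, the probability that the free vote overrules some teacher $T$ times is at most
\[
k\binom mT\Big(\frac\alpha2\Big)^T\le k\Big(\frac{e\alpha m}{2T}\Big)^T\le ke^{-T}\le\frac7\eta\,e^{-T/2}\le\frac\beta4 .
\]
This proves item 2. Item 3 is trivial if $\gamma+\alpha\ge1$. Otherwise it follows from item 2, because Fact~\ref{fact}(c) gives
\[
\Pr[\Bin(m,\gamma+\alpha/2)>(\gamma+\alpha)m]\le\exp\Big(-\frac{m\alpha^2}{8(\gamma+\alpha)}\Big)\le\frac\beta4.\qedhere
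\]
\end{proof}

\begin{remark}[Few queries]
For all $m\ge16\ln(4/\beta)/\alpha$, which covers the range printed in \cite{NB20}, item 2 and Fact~\ref{fact}(c) give $M\le(\gamma+\alpha)m+\sqrt{2\gamma m\ln(4/\beta)}$ with probability at least $1-\beta$. The last term is the fluctuation of the hidden labels behind Remark~\ref{rem:range}.
\end{remark}

\begin{remark}[Running time]
The theorem concerns sample size, and plain rejection in $\Asplit$ can take exponential time. Suppose that, as in \cite{NB20}, we are given one hypothesis for each labeling that $\cH$ induces on the sample. The method of Karp and Luby \cite{KL83} then produces the same law. Pick $g$ from this list with probability proportional to $(1-q)^{L(g)}$, discard its errors, and draw the other $\sigma_i$ as in Step 1. Accept with probability $1/c$, where $c$ is the number of listed hypotheses consistent with the kept examples. The expected number of trials is at most $(en/d)^d$.
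\end{remark}

\section{Answering an Unlimited Number of Queries}\label{sec:any}

After $\tilde O(d/\alpha)$ rounds, the released answers already determine a good hypothesis, and the private sample is no longer needed. Fix $m_o=\Theta\big((d\log(1/\alpha)+\log(1/\beta))/\alpha\big)$, with a large enough constant.

\begin{algorithm}[H]
\caption{$\Aany$: Query release for any number of queries}
\begin{algorithmic}[1]
\REQUIRE Sample $S$, online queries $\tx_1,\dots,\tx_m$, parameters $\eps,\delta,\alpha,\beta$.
\STATE Answer the first $\min(m,m_o)$ queries with $\Avote$, configured for $m_o$ queries and parameters $\eps$, $\delta$, $\alpha'=\alpha/10$, $\beta'=\beta/2$.
\STATE If $m>m_o$, choose $\hh\in\cH$ that minimizes $|\{t\le m_o:\hh(\tx_t)\ne\hy_t\}|$, and answer all later queries with $\hh$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:any}
For every $m\ge1$, items 1--3 of Theorem~\ref{thm:main} hold for $\Aany$, with the sample size \eqref{eq:main} evaluated at $m_o$. This size does not depend on $m$. It is $O(\nNB(m_o))$, and it is also
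\[
\tilde O\Big(\frac d{\alpha^2}+\frac{d^{3/2}}{\eps\,\alpha}\Big).
\]
\end{thm}

\begin{proof}
The bounds on $n$ follow from Theorem~\ref{thm:main}. For fixed queries, the later answers are a function of the first $m_o$ answers, so privacy is inherited from $\Avote$.

For accuracy we follow the proof of Lemma~\ref{lem:voteAcc}. At a total cost of $3\beta/8$ in probability, we may fix a $g$ with $\err(g)\le\gamma+\alpha'$ and replace Step 1 by the free vote, whose answers depart from $g$ independently with probability at most $\alpha'/2$. This settles item 2 if $m\le m_o$.

Suppose $m>m_o$. By Fact~\ref{fact}(c), at most $\alpha'm_o$ of the first $m_o$ answers depart from $g$, except with probability $\beta/8$. In that case $\hh$ and $g$ disagree on at most $2\alpha'm_o$ of these queries. By Fact~\ref{fact}(d), $\dis(\hh,g)\le4\alpha'$ except with a further probability $\beta/8$, and then $\err(\hh)\le\gamma+\alpha/2$. For the analysis, replace $\hh$ by $g$ whenever this last bound fails. Every round is now a mistake with conditional probability at most $\gamma+\alpha/2$ given the earlier rounds, so the number of mistakes is dominated by $\Bin(m,\gamma+\alpha/2)$. The exceptional probabilities sum to less than $3\beta/4$. This proves item 2, and item 3 follows as before.
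\end{proof}

\appendix
\section{Comparison of the Sample Bounds}\label{app}

Assume $\alpha m=\Omega(\log(1/\alpha\beta))$. We check that \eqref{eq:main} is $O(\nNB(m))$. This is immediate for the first term of \eqref{eq:main}. For the second, write
\[
\ell=\log\frac1\alpha,\qquad\Lambda=\log\frac{m\alpha}{\min(\delta,\beta/2)} .
\]
Each of $\log(\alpha m)$, $\log(1/\beta)$ and $\log(1/\delta)$ is $O(\Lambda)$. The assumption on $m$ gives $k=O(\ell\sqrt{\alpha m}\,\log(2/\delta))$. Since $\bar\eps\ge\delta$, it follows that $\log(k/\bar\eps\alpha)=O(\ell+\Lambda)$. Since $\bar\eps\ge\eps$, the second term of \eqref{eq:main} is therefore
\[
O\Big(\frac{d\,\ell\log(2/\delta)}{\eps\,\alpha}\cdot\sqrt{\alpha m}\,(\ell+\Lambda)\Big).
\]
If $\alpha m\ge1/\alpha$, then $\ell=O(\Lambda)$. Otherwise $\sqrt{\alpha m}\,\ell\le\ell/\sqrt\alpha=O(1/\alpha)$. In both cases $\sqrt{\alpha m}\,(\ell+\Lambda)=O\big(\Lambda\max(1/\alpha,\sqrt{\alpha m})\big)$. So the second term is
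\[
O\Big(\frac{d\,\ell\,\log(2/\delta)\,\Lambda}{\eps\,\alpha^2}\cdot\max\big(1,\sqrt m\,\alpha^{3/2}\big)\Big)=O(\nNB(m)).
\]

\end{document}
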